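# Second-order conditions for a local minimum in an optimal control problem with inequality control constraints and linearly degenerating growth of the Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a Mayer problem with free endpoints and smooth control constraints $G(u)\le0$ whose active gradients are linearly independent. Osmolovskii's sufficient condition for a weak local minimum forces the Hamiltonian to grow quadratically, uniformly in time. We allow the growth coefficient to vanish linearly at finitely many instants. In that case we assume that the dynamics and constraints are $C^3$ and that, on each side of such an instant, the control is Lipschitz and the active multipliers vanish at most linearly. Weighted growth of the Hamiltonian and weighted coercivity of the quadratic form no longer suffice, and a third condition appears. The three conditions together imply a weighted quadratic growth of the cost, and for analytic dynamics and constraints they are equivalent to it. For control-affine systems with one strongly convex constraint and simple zeros of the switching function, we also characterize a weighted quadratic growth in a strong neighborhood.

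**Keywords:** critical cone, quadratic form, degenerate Legendre condition, weak local minimum, strong local minimum, inequality control constraint, broken extremal

## 1. Introduction

We study the problem

$$\min\ J(x,u):=F(x(0),x(1)),\tag{1}$$
$$\dot x(t)=f(x(t),u(t))\quad\text{for a.a. }t\in[0,1],\tag{2}$$
$$G(u(t))\le0\quad\text{for a.a. }t\in[0,1].\tag{3}$$

Here $x\in W^{1,1}$, $u\in L^\infty$, and the maps $F:\mathbb R^{2n}\to\mathbb R$, $f:\mathbb R^{n+m}\to\mathbb R^n$, $G:\mathbb R^m\to\mathbb R^l$ are $C^2$. We write $w=(x,u)$, $U=\{u:G(u)\le0\}$ and $H=pf$.

For $l=1$, Osmolovskii (2022, Theorem 2.1) proved the estimate

$$J(w)-J(\hat w)\ge c\big(\|x-\hat x\|_\infty^2+\|u-\hat u\|_2^2\big)\tag{4}$$

in an $L^\infty$-neighborhood of an extremal $\hat w$. He assumed coercivity of the quadratic form on the critical cone, and quadratic growth of $H$ at the times when $H_u$ is small but nonzero. Several constraints are treated in Osmolovskii and Veliov (2024). Conditions of the same order, with endpoint constraints and for strong minima, are given in Bonnans and Osmolovskii (2010), Osmolovskii (2012), and Bonnans, Dupuis and Pfeiffer (2014). All of them entail a Legendre condition that is uniform in time.

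For junctions of regular arcs and for bang-bang controls, see Agrachev, Stefani and Zezza (2002), Osmolovskii (2011), Osmolovskii and Maurer (2012), and Agrachev and Motta (2026). Growth of order $\|u-\hat u\|_1^2$ is studied in Wachsmuth and Wachsmuth (2022). For a Legendre form that is degenerate along the whole interval, see Goh (1966), Dmitruk (1977) and Aronna (2017).

A simple situation lies between the regular and the singular case. Let $f$ be affine in $u$ and let $U$ be a ball, with $m\ge2$. The Legendre coefficient is then proportional to $|H_u|$, so it vanishes at every switching. Example 2.1 shows that the increment of the cost at a minimizer then need not dominate $\|x-\hat x\|^2_\infty$, or even $\|u-\hat u\|_1^2$. The flow of extremals, which is Lipschitz in the setting of Agrachev and Motta (2026), need not be Lipschitz here.

Such switchings have been studied in time-optimal problems. Agrachev and Biolo (2019) proved the optimality of short broken arcs under conditions on the dimension or on Lie brackets. Caillau and Orieux (2019) gave a sufficient test for two controls in dimension four. Those problems have fixed endpoints, which we do not treat.

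In this paper the growth coefficient of $H$ may decay like the distance to a finite set $\Theta$, near which the extremal satisfies the regularity Assumption 2.3.

- Theorem 2.1 gives a sufficient condition for a weighted quadratic growth of the cost. The condition is also necessary if $f$ and $G$ are analytic. For $\Theta=\emptyset$ the theorem contains that of Osmolovskii (2022).
- For $\Theta\neq\emptyset$ the condition includes a new requirement, which the quadratic form does not detect and which cannot be omitted (Example 2.1). Quadratic decay cannot be allowed in place of linear decay (Example 2.2).
- Theorem 2.2 concerns control-affine systems with one strongly convex constraint and simple zeros of $H_u$. It characterizes weighted growth in both weak and strong neighborhoods, in any dimension and without an a priori condition on brackets.

The argument by contradiction and the correction of a sequence to the critical cone follow Osmolovskii (2022). The passage to primitives is a form of Goh's transformation, and measuring remainders by the primitive goes back to Dmitruk (1977). Logarithmic cut-off functions are classical; for singular quadratic functionals see Morse and Leighton (1936). The new part of the proof is the analysis near $\Theta$.

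Section 2 contains the assumptions, the theorems and the examples. Theorem 2.1 is proved in Section 3, and Theorem 2.2 in Section 4.

## 2. Main result

**Assumption 2.1** *At every $u\in U$, the gradients $G_i'(u)$ with $G_i(u)=0$ are linearly independent.*

A pair satisfying (2) and (3) is called *admissible*. We fix an admissible pair $\hat w=(\hat x,\hat u)$ and put $q=(x(0),x(1))$ and $\bar H=pf+\lambda G$. Derivatives written without arguments are evaluated along $\hat w$ and its multipliers.

**Assumption 2.2** *There are $\hat p\in W^{1,1}$ and $\hat\lambda\in L^\infty$ such that $(-\hat p(0),\hat p(1))=F'(\hat q)$ and, almost everywhere,*

$$-\dot{\hat p}=H_x,\qquad \bar H_u=0,\qquad\hat\lambda\ge0,\qquad\hat\lambda G(\hat u)=0.\tag{5}$$

Let $\Theta\subset(0,1)$ be finite and let $d(t)=\operatorname{dist}(t,\Theta)$. If $\Theta=\emptyset$, we put $d\equiv1$.

**Assumption 2.3** (void if $\Theta=\emptyset$) *The maps $f$ and $G$ are $C^3$. There are $r_0,c>0$ such that on each of the intervals $(\tau-r_0,\tau)$ and $(\tau,\tau+r_0)$, $\tau\in\Theta$, the control $\hat u$ is Lipschitz and, for each $i$, either $G_i(\hat u)\le-c$ throughout or $\hat\lambda_i\ge c\,d$ throughout.*

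We decrease $r_0$ when convenient. By Assumption 2.1, $\hat\lambda$ and $R:=\bar H_{uu}$ are also Lipschitz on these intervals.

The *critical cone* and the *quadratic form* are defined by

$$K(t)=\{v\in\mathbb R^m:\ H_u(t)v=0,\quad G_i'(\hat u(t))v\le0\ \text{ if }G_i(\hat u(t))=0\},$$
$$K=\{w\in W^{1,1}\times L^\infty:\ \dot x=f_xx+f_uu,\ \ u(t)\in K(t)\ \text{a.e.}\},$$
$$\Omega(w)=\langle F''q,q\rangle+\int_0^1\langle\bar H_{ww}w,w\rangle\,dt .$$

Growth will be measured by

$$\gamma_j(w)=|q|^2+\|x\|_2^2+\int_0^1d(t)^j|u(t)|^2\,dt,\qquad j=1,2.\tag{6}$$

We also put

$$\varphi(t,u)=H(\hat x(t),u,\hat p(t))-H(\hat x(t),\hat u(t),\hat p(t)),$$
$$X(t,u)=\big(f(\hat x(t),u),\,-H_x(\hat x(t),u,\hat p(t))\big)\in\mathbb R^{2n},\qquad X_u(t)=X_u(t,\hat u(t)).$$

For $z=(z_1,z_2)$ and $z'=(z_1',z_2')$ in $\mathbb R^{2n}$, let $\sigma(z,z')=z_2\cdot z_1'-z_2'\cdot z_1$. Then $\sigma(e,X(t,u))$ is the derivative of $H$ with respect to $(x,p)$ in the direction $e$. A subspace is *isotropic* if $\sigma$ vanishes on it.

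For $\tau\in\Theta$, let $\hat u_\pm=\hat u(\tau\pm)$, $\zeta_\pm=X(\tau,\hat u_\pm)$ and $\varphi_\pm=\varphi(\tau\pm,\cdot)$. Define

$$T_\pm=\{v:\ G_i'(\hat u_\pm)v=0\ \text{ if }G_i(\hat u_\pm)=0\},$$
$$V_\pm=\{v\in T_\pm:\ \langle R(\tau\pm)v,v'\rangle=0\ \ \forall v'\in T_\pm\},$$
$$L_\pm=X_u(\tau\pm)V_\pm,\qquad L_0=L_-\cap L_+ .$$

Thus $V_\pm$ are the directions in which the Legendre form degenerates. The dependence on $\tau$ is not shown. We consider the following conditions.

**(H)** There are $c,\varepsilon>0$ such that, for a.a. $t$, we have $\varphi(t,u)\ge c\,d(t)|u-\hat u(t)|^2$ for all $u\in U$ with $|u-\hat u(t)|<\varepsilon$.

**(Q)** There is $c_0>0$ such that $\Omega(w)\ge c_0\gamma_1(w)$ for all $w\in K$.

**(S)** There are $C>0$ and $\beta\in(0,1]$ such that, for each $\tau\in\Theta$, each sign, all $e\in L_0$ and all $u\in U$ near $\hat u_\pm$,
$$|\sigma(e,X(\tau,u)-\zeta_\pm)|\le C|e|\,|\varphi_\pm(u)|^\beta .$$

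**(S₀)** For each $\tau\in\Theta$, each sign, all $e\in L_0$ and all $u\in U$ near $\hat u_\pm$,
$$\varphi_\pm(u)=0\ \Longrightarrow\ \sigma(e,X(\tau,u)-\zeta_\pm)=0 .$$

The last two conditions have the following meaning. One can move in a direction $e\in L_0$ just before $\tau$ and return just after $\tau$, at an arbitrarily small second-order cost. Controls that give $H$ the same value as $\hat u_\pm$ must continue to do so, to first order, during this excursion.

**Theorem 2.1** *Let Assumptions 2.1–2.3 hold. Consider the following property: there are $\delta,c>0$ such that*

$$J(w)-J(\hat w)\ge c\,\gamma_1(w-\hat w)\quad\text{for all admissible }w\text{ with }\|w-\hat w\|_\infty<\delta.\tag{7}$$

*(a) Conditions (H), (Q) and (S) imply (7).*

*(b) Property (7) implies (H), (Q) and (S₀). Moreover, (S₀) holds whenever $\hat w$ is a weak local minimum.*

*(c) If $f$ and $G$ are real analytic, or if $L_0=\{0\}$ for every $\tau\in\Theta$, then (7) is equivalent to the conjunction of (H), (Q) and (S₀).*

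**Remark 2.1** Let $\Theta=\emptyset$ and $l=1$. By Gronwall's inequality, (7) is equivalent to (4), and (Q) is the coercivity assumption of Osmolovskii (2022). His growth assumption is (H) on a set $\{0<|H_u|<\varepsilon\}$. Outside that set, (H) follows from (Q). Indeed, (Q) gives $\langle Rv,v\rangle\ge c_0|v|^2$ on $K(t)$, and for $v=u-\hat u(t)$, $u\in U$, we have
$$\varphi=\hat\lambda|G(u)|+\tfrac12\langle Rv,v\rangle+o(|v|^2).$$
Where $H_u=0$, the cone $K(t)$ contains a half-space, so $R\ge c_0I$. Where $|H_u|\ge\varepsilon$, the multiplier is bounded below and $\operatorname{dist}(v,K(t))\le C(|G(u)|+|v|^2)$. Both cases give (H). Hence Theorem 2.1(a) contains his theorem.

In the two examples the time interval is $[-1,1]$ and $\Theta=\{0\}$.

**Example 2.1** Let $a\in\mathbb R$, $m=2$, $G(u)=\frac12(|u|^2-1)$, and

$$\dot x_1=1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_1+a\,x_2u_2^2-\tfrac18x_2^2,$$
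$$F=x_3(1)-x_3(-1)+2|x(-1)-(-1,0,0)|^2+x_2(1)^2.$$

Take $\hat x(-1)=(-1,0,0)$ and $\hat u=(-\operatorname{sign}t,0)$. Then $\hat p=(|t|-1,0,1)$ and $\hat\lambda=|t|$. Also $\varphi=tu_1+|t|\ge\frac12|t||u-\hat u|^2$ on $U$. On $K$ we have $u_1=0$ and

$$\Omega=4|x(-1)|^2+2x_2(1)^2+\int_{-1}^1\big(|t|u_2^2-\tfrac14x_2^2\big)\,dt.$$

For $t>0$, the Cauchy–Schwarz inequality gives $x_2(t)^2\le2x_2(1)^2+2|\ln t|\int_0^1t'u_2^2\,dt'$, and a similar bound holds for $t<0$. Hence
$$\|x_2\|_2^2\le2x_2(-1)^2+2x_2(1)^2+2\int_{-1}^1|t|u_2^2\,dt.$$
The components $x_1,x_3$ are bounded by $C|x(-1)|$. So (H) and (Q) hold, and $\varphi$, $K$, $\Omega$ do not depend on $a$.

Here $\varphi_\pm\equiv0$, the space $L_0$ is spanned by $e=((0,1,0),0)$, and $\sigma(e,X(0,u)-\zeta_\pm)=au_2^2$. By Theorem 2.1, *property (7) holds for $a=0$, whereas for $a\ne0$ the pair $\hat w$ is not a weak local minimum.*

Let $a=0$. Take the element of $K$ with $x(-1)=0$ for which $x_2=1$ on $|t|\le\rho^2$, $x_2=0$ on $|t|\ge\rho$, and $x_2$ is affine in $\ln|t|$ in between. It has $\|x\|_\infty=1$, $\|u\|_1=2$ and $\Omega\le2/|\ln\rho|$. By (22) below, the increment of $J$ dominates none of $\|x-\hat x\|_\infty^2$, $\|u-\hat u\|_1^2$ and $\|u-\hat u\|_2^2$.

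**Example 2.2** Let $m=1$, $G(u)=u^2-1$, $\dot x_1=1$, $\dot x_2=u^2$, $\dot x_3=x_1^2u^2$, and

$$F=x_3(1)-x_3(-1)-(x_2(1)-x_2(-1))^2+|x(-1)-(-1,0,0)|^2.$$

For $\hat x=(t,0,0)$ and $\hat u=0$, Assumptions 2.1–2.3 hold and $L_0=\{0\}$. We have $\varphi=t^2u^2$, and $\Omega=2|x(-1)|^2+2\int t^2u^2dt$ on $K$. So (H) and (Q) hold with $d^2$ in place of $d$. However, the control $\delta\chi_{(0,\rho)}$ gives $J(w)-J(\hat w)=\delta^2\rho^3/3-\delta^4\rho^2$, which is negative for small $\rho$. Here and below, $\chi$ denotes a characteristic function.

To treat strong minima we need variations with jumps. An *impulsive variation* is a pair $(w,b)$, where $b=(b_\tau)_{\tau\in\Theta}$ with $b_\tau=(b_{\tau1},b_{\tau2})\in\mathbb R^{2n}$, and $x$ is piecewise absolutely continuous with
$$\dot x=f_xx+f_uu,\qquad x(\tau+)-x(\tau-)=b_{\tau1}\quad(\tau\in\Theta)$$
and no other jumps. It is *critical* if $u\in L^\infty$ and $u(t)\in K(t)$ a.e. We put

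$$\Omega(w,b)=\Omega(w)-\sum_\tau b_{\tau2}\cdot\big(x(\tau-)+x(\tau+)\big).\tag{8}$$

**Assumption 2.4** *The map $f$ is affine in $u$, $l=1$, and $H_u(\tau)=0$ for $\tau\in\Theta$. For some $c>0$, we have $G''\ge cI$ on $\mathbb R^m$ and $|H_u|\ge c\,d$ on $[0,1]$.*

Under this assumption $U$ is compact and $X_u(t)$ is continuous. For $\tau\in\Theta$ put

$$Z_\tau=X_u(\tau)\mathbb R^m,\qquad\alpha_+=\sigma(\zeta_+,\cdot),\qquad\alpha_-=\sigma(\cdot,\zeta_-),\qquad D=\sigma(\zeta_+,\zeta_-).$$

**Proposition 2.1** *Let Assumptions 2.1–2.4 hold. For $u\in U$ and $v=u-\hat u(t)$,*

$$\varphi(t,u)\ge c\,d(t)|v|^2\quad\text{for a.a. }t,\tag{9}$$
$$\varphi(t,u)=d(t)\,\alpha_\pm(X_u(\tau)v)+O(d(t)^2|v|)\quad\text{for }0<\pm(t-\tau)<r_0,\tag{10}$$
$$\alpha_\pm(X(\tau,u))\ge c|u-\hat u_\pm|^2,\qquad\hat u_+\ne\hat u_-,\qquad D>0,\tag{11}$$
$$\alpha_\pm=0\ \text{ on }L_\pm,\qquad Z_\tau=L_++\mathbb R(\zeta_--\zeta_+).\tag{12}$$

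*If $L_+$ is isotropic for every $\tau$, then (S) holds and*

$$D\,\sigma(z,z')=\alpha_-(z)\alpha_+(z')-\alpha_+(z)\alpha_-(z')\qquad\forall z,z'\in Z_\tau+\mathbb R\zeta_+.\tag{13}$$

**Proof** Since $H_u=-\hat\lambda G'(\hat u)$, we have $\hat\lambda\ge cd$ and $G(\hat u)=0$. Strong convexity gives $-G'(\hat u)v\ge c|v|^2$, which proves (9).

For fixed $v$, the function $H_u(t)v$ vanishes at $\tau$. Its derivative is $\sigma(X(t,\hat u(t)),X_u(t)v)$, which is Lipschitz on each side of $\tau$. This proves (10).

Dividing by $d$ and letting $t\to\tau\pm$ gives the inequality in (11). If $\hat u_+=\hat u_-$, then $\alpha_+=-\alpha_-$ and $U$ is a single point, contrary to Assumption 2.1. Hence $D=\alpha_+(X(\tau,\hat u_-))>0$.

The same limit shows that $\alpha_\pm\circ X_u(\tau)$ is a multiple of $G'(\hat u_\pm)$. Also $R(\tau\pm)=0$, so $V_\pm=\ker G'(\hat u_\pm)$. Since $D>0$, the vector $\hat u_--\hat u_+$ does not lie in the hyperplane $V_+$. This proves (12).

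Let $\pi z=z-(\alpha_-(z)\zeta_++\alpha_+(z)\zeta_-)/D$. The two sides of (13) differ by $D\sigma(\pi z,\pi z')$. We have $\pi\zeta_\pm=0$, so by (12) the map $\pi$ sends $Z_\tau+\mathbb R\zeta_+$ into $L_++\mathbb R\zeta_+$. This space is isotropic when $L_+$ is, and (13) follows. Finally, $\alpha_\pm(e)=0$ for $e\in L_0$, so the left side of the inequality in (S) vanishes. □

Under Assumption 2.4, define

$$\kappa_\tau(z)=-\alpha_-(z)\alpha_+(z)/D.\tag{14}$$

**Theorem 2.2** *Let Assumptions 2.1–2.4 hold.*

*(a) Property (7) is equivalent to (Q).*

*(b) There are $\delta,c>0$ such that*

$$J(w)-J(\hat w)\ge c\,\gamma_2(w-\hat w)\quad\text{for all admissible }w\text{ with }\|x-\hat x\|_\infty<\delta\tag{15}$$

*if and only if there is $c_0>0$ such that*

$$\Omega(w,b)+\sum_\tau\kappa_\tau(b_\tau)\ge c_0\gamma_2(w)\quad\text{for all critical }(w,b)\text{ with }b_\tau\in Z_\tau.\tag{16}$$

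In Example 2.1 with $a=0$ and $b=X_u(0)v$, the left side of (16) equals
$$\Omega(w)+2v_1x_1+\tfrac12v_1^2\ \ge\ \Omega(w)-2x_1(-1)^2 .$$
The estimate of $\|x_2\|_2$ given there allows a jump at $0$. Hence (16) holds, and $\hat w$ is a strong local minimum.

## 3. Proof of the main result

We write $\Delta w=w-\hat w$. The letters $c,C$ denote positive constants that may change from line to line.

### Step 1°. Expansion of the cost

Let $x_0\in\mathbb R^n$, and let $Y=(Y_1,Y_2)\in L^2(0,1;\mathbb R^{2n})$ be continuous near $0$ and $1$, with $Y(0)=0$. Define $x$ by

$$x(t)=x_0+\int_0^tf_xx\,dt'+Y_1(t).\tag{17}$$

Put $N^2=|x_0|^2+\|Y\|_2^2+|Y(1)|^2$ and

$$P(x_0,Y)=\langle F''q,q\rangle+\int_0^1\big(\langle H_{xx}x,x\rangle+2Y_2\cdot f_xx\big)dt-2Y_2(1)\cdot x(1)+Y_2(1)\cdot Y_1(1).$$

Gronwall's inequality gives $\|x-Y_1\|_\infty\le CN$. So the quadratic form $P$ is continuous in the norm $N$.

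An impulsive variation satisfies (17) with $Y(t)=\int_0^tX_uu\,dt'+\sum_{\tau<t}b_\tau$. Integrating the mixed term of $\Omega$ by parts, with mean values at the jumps, gives

$$\Omega(w,b)=\int_0^1\big(\langle Ru,u\rangle+\sigma(Y,X_uu)\big)dt+\sum_\tau\sigma(Y(\tau-),b_\tau)+P(x(0),Y).\tag{18}$$

For an admissible pair $w$, the adjoint equation gives

$$J(w)-J(\hat w)=F(q)-F(\hat q)-F'\Delta q+\int_0^1\big(H(w,\hat p)-H(\hat w,\hat p)-H_x\Delta x\big)dt.\tag{19}$$

With such a pair we associate
$$x_0=\Delta x(0),\qquad Y(t)=\int_0^t\big(X(t',u)-X(t',\hat u)\big)dt',$$
and we write $\varphi$ for $\varphi(t,u(t))$.

Let $\|\Delta x\|_\infty\to0$ with uniformly bounded controls. Suppose that either $\|\Delta u\|_\infty\to0$ or $f_{xx}$ is locally Lipschitz in $u$. We claim that

$$2\big(J(w)-J(\hat w)\big)=\int_0^1\big(2\varphi+\sigma(Y,\dot Y)\big)dt+P(x_0,Y)+o(N^2)+O\Big(\int_0^1|\Delta u|(N+|Y|)^2dt\Big).\tag{20}$$

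Indeed, $\Delta\dot x=f_x\Delta x+\dot Y_1+g$ with $|g|\le C(|\Delta u|+|\Delta x|)|\Delta x|$. Hence $|\Delta x|\le C(N+|Y|)$, and $\Delta x$ differs from the solution of (17) by at most $C\|g\|_1$. Up to the remainders in (20), twice the right side of (19) equals

$$\langle F''\Delta q,\Delta q\rangle+\int_0^1\big(2\varphi+\langle H_{xx}\Delta x,\Delta x\rangle-2\dot Y_2\cdot\Delta x\big)dt.$$

Integrate the last term by parts, and use $2\int Y_2\cdot\dot Y_1=Y_2(1)\cdot Y_1(1)+\int\sigma(Y,\dot Y)$. Then replace $\Delta x$ by the solution of (17). The error is at most $C\int(N+|Y|)|g|$, which is absorbed by the remainders. This proves (20).

### Step 2°. Jumps along $L_\pm$

**Lemma 3.1** *Let $(w,b)$ be a critical impulsive variation. Write each $b_\tau$ as a finite ordered sum $z^1+z^2+\cdots$, consisting of some vectors of $L_-$, then one arbitrary vector $b_\tau'$, then some vectors of $L_+$. Then there are critical impulsive variations $(w_j,b')$, with controls vanishing near $\Theta$, such that $\gamma_1(w_j)\to\gamma_1(w)$, $\gamma_2(w_j)\to\gamma_2(w)$ and*

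$$\Omega(w_j,b')\to\Omega(w,b)+\sum_\tau\sum_{i<i'}\sigma(z^i,z^{i'}).\tag{21}$$

**Proof** On each side of $\tau$, the cone $K(t)$ is a subspace. Its orthogonal projector is Lipschitz in $t$ and tends to the projector onto $T_\pm$. Let $z=X_u(\tau\pm)v$ with $v\in V_\pm$, and let $v(t)$ be the projection of $v$ onto $K(t)$. Then
$$X_u(t)v(t)=z+O(d),\qquad\langle R(t)v(t),v(t)\rangle=O(d).$$

Put $\theta=1/(d|\ln\rho|)$ on the interval $\{\rho^2<\pm(t-\tau)<\rho\}$, and $\theta=0$ elsewhere. Then $\int\theta=1$ and $\int d\,\theta^2=1/|\ln\rho|$.

Assign such an interval to each $z^i$ other than $b'_\tau$. Choose the intervals disjoint, in the prescribed order, and inside $\{d<1/j\}$. On $\{d<1/j\}$, replace $u$ by the sum of the functions $\theta(t)v(t)$, and keep $x(0)$. This defines $w_j$, and
$$\int_{d<1/j}\big(|\langle Ru_j,u_j\rangle|+d|u_j|^2\big)dt\to0.$$

The paths $Y_j$ are uniformly bounded and converge to $Y$ off $\Theta$. On $|t-\tau|<1/j$, the path $Y_j$ differs by $o(1)$ in variation from a broken line with successive edges $z^i$, starting at $Y(\tau-)+o(1)$. Along this line, $\int\sigma(Y_j,dY_j)$ tends to $\sigma(Y(\tau-),b_\tau)+\sum_{i<i'}\sigma(z^i,z^{i'})$. The assertions now follow from (17) and (18). □

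Suppose that $\Omega\ge0$ on $K$. Apply the lemma with $w=0$, $b=b'=0$ and the edges $e,e',-e,-e'$, all in $L_+$ or all in $L_-$. This gives $2\sigma(e,e')\ge0$. Replacing $e$ by $-e$, we see that *$L_+$ and $L_-$ are isotropic*, a condition of Goh type.

In the proof of Theorem 2.1(a) we therefore use, in place of the objects defined under Assumption 2.4,
$$Z_\tau=L_-+L_+,\qquad\kappa_\tau(e_-+e_+)=\sigma(e_-,e_+)\quad(e_\pm\in L_\pm).$$
By isotropy, $\kappa_\tau$ is a well-defined quadratic form on $Z_\tau$. Extend it to a quadratic form on $\mathbb R^{2n}$. Lemma 3.1 with $b'=0$ shows that *(Q) implies (16) for these $Z_\tau$ and $\kappa_\tau$.*

### Step 3°. Necessity

Let $(w,b')$ be critical, with $u=0$ near $\Theta$. Suppose that $b'_\tau=\xi(X(\tau,u^*)-\zeta_\pm)$, where $\xi\ge0$, $u^*\in U$ and the sign may depend on $\tau$. Suppose also that, for some $\varepsilon>0$, the control $u$ vanishes wherever some $G_i(\hat u)$ lies in $(-\varepsilon,0)$.

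Assumption 2.1 holds uniformly on compact subsets of $U$. Applying the implicit function theorem separately for each active index set, we obtain measurable controls $u^s=\hat u+su+O(s^2)$. They equal $\hat u$ where $u=0$, and $G_i(u^s)=sG_i'(\hat u)u$ for active $i$. For small $s>0$ they take values in $U$, and $\hat\lambda G(u^s)=0$. Hence $\varphi(t,u^s)=\frac12s^2\langle Ru,u\rangle+o(s^2)$.

Replace $u^s$ by $u^*$ on the interval $I^s_\tau$ between $\tau$ and $\tau\pm s\xi$, and start the trajectory at $\hat x(0)+sx(0)$. The resulting pair $w^s$ is admissible. Its path $Y^s$ satisfies $\dot Y^s=sX_uu+o(s)$ off these intervals, and $\dot Y^s=X(\tau,u^*)-\zeta_\pm+O(s)$ on them. By (18) and (20),

$$\frac{2\big(J(w^s)-J(\hat w)\big)}{s^2}=\Omega(w,b')+\frac2{s^2}\sum_\tau\int_{I^s_\tau}\varphi(t,u^*)\,dt+o(1).\tag{22}$$

Moreover, $s^{-2}\gamma_2(\Delta w^s)\to\gamma_2(w)$. The same holds for $\gamma_1$ if all $\xi$ vanish. Inequalities obtained from (22) extend to controls without the restriction involving $\varepsilon$, by truncation and continuity in $L^2$.

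*Condition (Q).* It follows from (7) and (22) with all $\xi=0$.

*Condition (S₀).* Let $\hat w$ be a weak local minimum. Let $u^*\in U$ be close to $\hat u_\pm$ with $\varphi_\pm(u^*)=0$, so that $\varphi(t,u^*)=O(d)$ on that side of $\tau$. Take $\xi=1$ at this $\tau$ and $\xi=0$ at the other points. Then (22) gives $\Omega(w,b')\ge-C$ for all critical $(w,b')$ with control vanishing near $\Theta$, where $C$ does not depend on $w$.

Fix one such $w$. For $e\in L_0$ and $M\in\mathbb R$, apply Lemma 3.1 with the edges $Me,\ b'_\tau,\ -Me$. We obtain $\Omega(w,b')+2M\sigma(e,b'_\tau)\ge-C$ for all $M$. Hence $\sigma(e,b'_\tau)=0$.

*Condition (H).* Assume (7). Take $u^*$ from a countable dense subset of $U$. Replace $\hat u$ by $u^*$ on $(t_0,t_0+h)\cap\{|u^*-\hat u|<\delta/2\}$ and keep $\hat x(0)$. By (19), the increment of $J$ is $\int\varphi+O(h^2)$. Dividing (7) by $h$ and using Lebesgue points gives (H) for these $u^*$. The general case follows by continuity.

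This proves part (b).

### Step 4°. The scheme of the sufficiency proofs

Steps 4°–6° serve both theorems. Let $Z_\tau$ be any subspaces of $\mathbb R^{2n}$, and $\kappa_\tau$ any quadratic forms on $\mathbb R^{2n}$, for which (16) holds. Put
$$\Lambda(r)=(1+|\ln r|)^{1/2},\qquad\omega(r)=\sqrt r\,\Lambda(r),\qquad I_r=(\tau-r,\tau+r).$$
Note that $\|\Lambda(d)\|_{L^2(I_r)}\le C\omega(r)$.

Consider admissible pairs $w_k$ and numbers $s_k\to0+$. We usually omit the index $k$. Constants do not depend on $k$ or $r$, and $o(\cdot)$ refers to $k\to\infty$ with $r$ fixed. Put $b_\tau(r)=Y(\tau+r)-Y(\tau-r)$.

**Lemma 3.2** *The following three properties cannot hold together.*

**(P1)** *We have $\|\Delta x\|_\infty\to0$, and either $\|\Delta u\|_\infty\to0$ or Assumption 2.4 holds. Moreover,*
$$\varphi\ge c\,d|\Delta u|^2,\qquad N\le s,\qquad\int_{d>Cs\Lambda(s)}\varphi\,dt\le Cs^2.$$

**(P2)** *$J(w_k)-J(\hat w)\le o(s^2)$.*

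**(P3)** *For every small $r$ there are numbers $\mu_\tau(r)\ge0$, depending on $k$, such that, with $E(r)=2\int_{d>r}\varphi\,dt+\sum_\tau\mu_\tau(r)$,*

$$s^2\le N^2+CE(r)\quad\text{for large }k,\tag{23}$$
$$\operatorname{dist}(b_\tau(r),Z_\tau)\le(C\sqrt r+o(1))\,s,\tag{24}$$
$$\int_{I_r}\big(2\varphi+\sigma(Y-Y(\tau-r),\dot Y)\big)dt\ge\kappa_\tau(b_\tau(r))+\mu_\tau(r)-(C\omega(r)+o(1))\,s^2.\tag{25}$$

We first show that (P1) alone implies

$$|Y(t)|\le Cs\min\{\Lambda(d(t)),\Lambda(s)\},\qquad\|\Delta u\|_1\le Cs\Lambda(s).\tag{26}$$

Let $\vartheta=Cs\Lambda(s)\ge s$ be the threshold in (P1). For $\vartheta\le\rho\le1$, the Cauchy–Schwarz inequality with weight $d$ gives $\int_{d>\rho}|\Delta u|\le Cs\Lambda(\rho)$. Also $\int_{d\le\vartheta}|\Delta u|\le C\vartheta$. Each component of $\{d>r_0\}$ contains a point where $|Y|\le CN$. Integrating $|\dot Y|\le C|\Delta u|$ from that point gives (26), because $\Lambda(s)\le C\Lambda(\vartheta)$.

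### Step 5°. Passage to the limit

Assume (P1)–(P3), and let $v_k=\Delta u/s$. Along a subsequence, $\Delta x(0)/s\to\bar x_0$ and $v_k\rightharpoonup\bar u$ in $L^2(\{d>r\})$ for every $r$, with $\int d|\bar u|^2\le C$.

We have $\dot Y/s=X_uv_k+o(1)|v_k|$. So we may assume that $Y/s\to\bar Y$ uniformly on each set $\{d>r\}$, where $\dot{\bar Y}=X_u\bar u$ off $\Theta$. By (26), $|\bar Y|\le C\Lambda(d)$, and the convergence also holds in $L^2(0,1)$.

The last remainder in (20) is $O(s^3\Lambda(s)^3)=o(s^2)$. Put $\bar b_\tau(r)=\bar Y(\tau+r)-\bar Y(\tau-r)$. Then (20), (P2) and (25) give

$$\limsup_k\frac{E(r)}{s^2}+\int_{d>r}\sigma(\bar Y,X_u\bar u)\,dt+\sum_\tau\Big(\sigma\big(\bar Y(\tau-r),\bar b_\tau(r)\big)+\kappa_\tau(\bar b_\tau(r))\Big)+P(\bar x_0,\bar Y)\le C\omega(r).$$

Let $b^r_\tau$ be the orthogonal projection of $\bar b_\tau(r)$ onto $Z_\tau$. Let $(w^r,b^r)$ be the impulsive variation with initial value $\bar x_0$ and control $\bar u\chi_{\{d>r\}}$, and let $Y^r$ be its path. By (24), $|Y^r-\bar Y|\le C\sqrt r$ on $\{d\ge r\}$. Since $Y^r$ is constant on each half of $I_r$, we also have $\|Y^r-\bar Y\|_2\le C\omega(r)$. The quantities $|\bar Y(\tau\pm r)|$ and $\int_{d>r}|\bar u|$ are at most $C\Lambda(r)$.

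Define
$$\Gamma(w,b)=\Omega(w,b)+\sum_\tau\kappa_\tau(b_\tau)-\int_0^1\langle Ru,u\rangle\,dt.$$
By (18) and the preceding bounds,

$$\limsup_k E(r)/s^2+\Gamma(w^r,b^r)\le C\omega(r).\tag{27}$$

### Step 6°. Correction to the critical cone

Fix $r$. For $M>1$, let $S$ be the set of $t$ such that $d(t)>r$, $|v_k(t)|\le M$, and no $\hat\lambda_i(t)$ lies in $(0,1/M)$. Uniformly on $S$,
$$\varphi=\sum_i\hat\lambda_i|G_i(u_k)|+\tfrac12s^2\langle Rv_k,v_k\rangle+o(s^2).$$
Hence, on $S$, we have $G_i'(\hat u)v_k\le C_Ms$ for active $i$, and $|G_i'(\hat u)v_k|\le C_M(s+\varphi/s)$ if $\hat\lambda_i>0$.

Let $\psi_k(t)$ be the projection of $v_k(t)$ onto $K(t)$ for $t\in S$, and zero elsewhere. Then $|\psi_k|\le M$. By Assumption 2.1, $|\psi_k-v_k|\le C_M(s+\varphi/s)$ on $S$, and this bound tends to zero in $L^1(S)$.

The $v_k$ are bounded in $L^2(\{d>r\})$. So the measure of $\{d>r\}\setminus S$, and the integral of $|v_k|$ over this set, tend to zero as $M\to\infty$, uniformly in $k$. Let $M=M_k\to\infty$ slowly enough. Since $\varphi\ge0$, we obtain

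$$\|\psi_k-v_k\chi_{\{d>r\}}\|_1\to0,\qquad\int_0^1\langle R\psi_k,\psi_k\rangle\,dt\le E(r)/s^2+o(1).$$

Apply (16) to the critical variation with initial value $\bar x_0$, control $\psi_k$ and jumps $b^r$. The controls converge weakly in $L^1$ and the paths converge uniformly. By (18), the values of $\Gamma$ tend to $\Gamma(w^r,b^r)$. Weak lower semicontinuity and (27) therefore give $c_0\gamma_2(w^r)\le C\omega(r)$.

Let $r\to0$. We find that $\bar u=0$ and $\bar x_0=0$, and that the solution of (17) for $(\bar x_0,\bar Y)$ vanishes. Hence $\bar Y_1=0$, and $\bar Y$ is a step function with jumps $b_\tau=(0,\eta_\tau)$. By (24), $b_\tau\in Z_\tau$. Thus $(w^r,b^r)=(0,b)$ for all small $r$, and (27) gives $\sum_\tau\kappa_\tau(b_\tau)\le0$. Applying (16) to each jump separately shows that every $\kappa_\tau(b_\tau)$ is zero.

Now let $\dot x=f_xx$, and apply (16) to $(\varepsilon x,0)$ with the single jump $b_\tau$:
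$$\varepsilon^2\,\Omega\big((x,0)\big)-2\varepsilon\,\eta_\tau\cdot x(\tau)\ge0\qquad\forall\varepsilon\in\mathbb R.$$
Since $x(\tau)$ is arbitrary, $\eta_\tau=0$.

So $\bar Y=0$ and $N=o(s)$. Then (23) and (27) give $1\le C\omega(r)$ for all small $r$, which is false. Lemma 3.2 is proved. □

### Step 7°. A pointwise estimate near $\Theta$

Assume (H). We show that, for small $\pm(t-\tau)>0$ and for $u\in U$ with $v=u-\hat u(t)$ small,

$$\operatorname{dist}\big(X(t,u)-X(t,\hat u(t)),\,L_\pm\big)\le C\big(\sqrt\varphi+\min\{|v|,\varphi/d\}\big),\qquad\varphi=\varphi(t,u).\tag{28}$$

Consider $t>\tau$; the other side is analogous. Let $\mathcal A$ be the active index set at $\hat u_+$. Choose a $C^3$ chart $\Phi$ near $\hat u_+$ whose coordinates indexed by $\mathcal A$ are the functions $-G_i$. Put
$$y=\Phi(u)-\Phi(\hat u(t))=(y_{\mathcal A},y'),\qquad h(t,y)=\varphi(t,u),$$
and extend $h$ to $t=\tau$ by continuity.

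The constraint now reads $y_{\mathcal A}\ge0$, and $h\ge c\,d|y|^2$ for small feasible $y$. We have $h(t,0)=0$ and $h_y(t,0)y=\sum_{\mathcal A}\hat\lambda_i(t)y_i$. The Hessian $h_{yy}$ is Lipschitz in $(t,y)$.

Fix a large $M$. For $d<1/M$, the inequality $h(\tau,y)\ge0$ and Assumption 2.3 give

$$\begin{aligned}h(t,y)&\ge h(t,y)-(1-Md)h(\tau,y)\\&=\sum_{i\in\mathcal A}\big(\hat\lambda_i(t)-(1-Md)\hat\lambda_i(\tau+)\big)y_i+O(d|y|^2)\ \ge\ c\,d|y_{\mathcal A}|-Cd|y|^2 .\end{aligned}$$

Hence $\rho:=|y_{\mathcal A}|+|y|^2$ satisfies $\rho\le C\min\{|v|,\varphi/d\}$.

The variable $y'$ is unconstrained and $h\ge0$. Shifting $y'$ by $-h_{y'}(t,y)/C$, which is $O(|y|)$, gives $|h_{y'}(t,y)|^2\le Ch(t,y)$. On the other hand,
$$h_{y'}(t,y)=h_{y'y'}(\tau,0)y'+O(\rho+d|y|),\qquad d|y|\le C\sqrt\varphi.$$
So $y$ lies within $C(\sqrt\varphi+\rho)$ of $\{0\}\times\ker h_{y'y'}(\tau,0)$.

This subspace equals $\Phi'(\hat u_+)V_+$, because $H=\bar H$ on $\{y_{\mathcal A}=0\}$ and $\bar H_u=0$. Finally,
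$$X(t,u)-X(t,\hat u(t))=X_u(\tau+)\Phi'(\hat u_+)^{-1}y+O(|y|^2+d|y|),$$
and (28) follows.

### Step 8°. Sufficiency

Assume (H), (Q) and (S), and suppose that (7) fails. Then there are admissible $w_k\ne\hat w$ such that $\delta:=\|\Delta w\|_\infty\to0$ and $J(w_k)-J(\hat w)\le o(\gamma_1(\Delta w))$. Put
$$s^2=N^2+2\int_0^1\varphi\,dt,\qquad\mu_\tau(r)=2\int_{I_r}\varphi\,dt.$$
Then $s\to0$ and $0<\gamma_1(\Delta w)\le Cs^2$, so (P1), (P2) and (23) hold. It remains to prove (24) and (25) for the $Z_\tau,\kappa_\tau$ of Step 2°.

On $I_r$ write $W:=Y-Y(\tau-r)=A+B$, with $A(\tau-r)=0$. Here $\dot A$ is the orthogonal projection of $\dot Y$ onto $L_-$ for $t<\tau$, and onto $L_+$ for $t>\tau$. By (28),
$$|\dot B|\le C\big(\sqrt\varphi+\min\{\delta,\varphi/d\}\big).$$
Splitting the integral at $d=s/\sqrt\delta$ gives $\int\min\{\delta,\varphi/d\}\le C\sqrt\delta\,s=o(s)$. Therefore

$$\int_{I_r}|\dot B|\,dt\le(C\sqrt r+o(1))\,s.\tag{29}$$

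Since $A(\tau+r)\in Z_\tau$, this proves (24).

By (26) and (29), $|A|\le Cs\min\{\Lambda(d),\Lambda(s)\}$ for large $k$. Integrating $\sigma(B,\dot A)$ by parts, we get

$$\int_{I_r}\sigma(W,\dot W)\,dt-\kappa_\tau(b_\tau(r))\ge\int_{I_r}\big(\sigma(A,\dot A)+2\sigma(A,\dot B)\big)dt-\kappa_\tau(A(\tau+r))-(C\omega(r)+o(1))s^2.\tag{30}$$

By isotropy,
$$\int_{I_r}\sigma(A,\dot A)\,dt=\sigma\big(A(\tau),A(\tau+r)-A(\tau)\big)=\kappa_\tau(A(\tau+r)).$$
So (25) follows once we show that $|\int_{I_r}\sigma(A,\dot B)\,dt|\le(C\omega(r)+o(1))s^2$.

Put $\varrho=s\Lambda(s)^2$. Away from $\tau$,
$$\int_{I_r\setminus I_\varrho}|A||\dot B|\,dt\le Cs\int_{I_r}\Lambda(d)\sqrt\varphi\,dt+Cs\Lambda(s)\frac{s^2}{\varrho}\le(C\omega(r)+o(1))s^2.$$

It remains to consider $I_\varrho$. Choose $e_*\in L_-$ with $A(\tau+r)-e_*\in L_+$ and $|e_*|\le C|A(\tau+r)|\le Cs\Lambda(r)$. Then $e_0:=A(\tau)-e_*$ belongs to $L_0$, and $|e_0|\le Cs\Lambda(s)$. Since $|\dot A|\le C\delta$,
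$$A(t)=e_*+e_0+O(\delta\,d(t)).$$
We estimate the contributions of the three terms.

- The term $e_*$ contributes $o(s^2)$, because $\int_{I_\varrho}|\dot B|\le C(\sqrt\varrho+\sqrt\delta)s=o(s)$.
- The last term contributes at most $C\delta\int_{I_\varrho}(d\sqrt\varphi+\varphi)\le C\delta(\varrho^{3/2}s+s^2)=o(s^2)$.
- For $e_0$, isotropy gives $\sigma(e_0,\dot B)=\sigma(e_0,\dot Y)$. We have $\dot Y=X(\tau,u_k)-\zeta_\pm+O(d)$ and $\varphi_\pm(u_k)=\varphi+O(d)$. By (S), Jensen's inequality and $s\le\varrho$,
$$\int_{I_\varrho}|\sigma(e_0,\dot Y)|\,dt\le Cs\Lambda(s)\int_{I_\varrho}(\varphi+d)^\beta dt\le Cs\Lambda(s)\varrho^{1+\beta}=o(s^2).$$

Thus (P3) holds, contrary to Lemma 3.2. This proves part (a).

### Step 9°. Proof of part (c)

If $L_0=\{0\}$ for every $\tau$, then (S) is trivial.

For analytic data we use Łojasiewicz's inequality (Bierstone and Milman, 1988, Theorem 6.4). It states that if $g_1,g_2$ are continuous subanalytic functions on a compact subanalytic set and $g_1^{-1}(0)\subset g_2^{-1}(0)$, then $|g_2|\le C|g_1|^\beta$ for some $C,\beta>0$. We may take $\beta\le1$.

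Apply it on the intersection of $U$ with a small closed ball around $\hat u_\pm$. Take $g_1=\varphi_\pm$ and $g_2=\sigma(e,X(\tau,\cdot)-\zeta_\pm)$, with $e$ running through a basis of $L_0$. This shows that (S₀) implies (S), so (c) follows from (a) and (b). Theorem 2.1 is proved. □

## 4. Proof of Theorem 2.2

### Step 1°. Part (a) and necessity in part (b)

Condition (H) holds by (9). If (Q) holds, then $L_\pm$ are isotropic, and (S) holds by Proposition 2.1. So part (a) follows from Theorem 2.1.

From now on, $Z_\tau=X_u(\tau)\mathbb R^m$ and $\kappa_\tau$ is given by (14). Assume (15), and let $(w,b)$ be critical with $b_\tau\in Z_\tau$. By (12),
$$b_\tau=b_\tau'+e,\qquad b'_\tau=\xi(\zeta_--\zeta_+),\qquad\xi\in\mathbb R,\quad e\in L_+ .$$
The jump $b_\tau'$ has the form used in (22). If $\xi\ge0$, take $u^*=\hat u_-$ to the right of $\tau$. If $\xi<0$, take $u^*=\hat u_+$ to the left, with length parameter $|\xi|$. By (10), the corresponding integral term in (22) tends to $D\xi^2$.

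Apply (15) and (22) to the variations $(w_j,b')$ of Lemma 3.1, with the edges $b'_\tau,e$. In the limit,
$$\Omega(w,b)+\sum_\tau\big(D\xi^2+\sigma(b'_\tau,e)\big)\ge2c\,\gamma_2(w).$$
Since $\alpha_+(e)=0$, we have
$$\alpha_+(b_\tau)=D\xi,\qquad\alpha_-(b_\tau)=-D\xi+\alpha_-(e),\qquad\sigma(b_\tau',e)=-\xi\alpha_-(e).$$
So each summand equals $\kappa_\tau(b_\tau)$, and (16) follows.

### Step 2°. Normalization for sufficiency

Assume (16). Then $\Omega\ge0$ on $K$, so $L_\pm$ are isotropic and (13) holds.

If (15) fails, there are admissible $w_k\neq\hat w$ such that $\|\Delta x\|_\infty\to0$ and $J(w_k)-J(\hat w)\le o(\gamma_2(\Delta w))$. By (19), $\int\varphi\to0$. By (9), $\|\Delta u\|_1\to0$.

On $I_{r_0}$ define
$$a_+=\varphi/d,\qquad a_-=\max\{0,\,D+\alpha_-(X_u(\tau)\Delta u)\}\qquad\text{for }t>\tau,$$
$$a_-=\varphi/d,\qquad a_+=\max\{0,\,D+\alpha_+(X_u(\tau)\Delta u)\}\qquad\text{for }t<\tau.$$
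Put also $\hat a_+=D\chi_{\{t<\tau\}}$ and $\hat a_-=D\chi_{\{t>\tau\}}$.

The second entry of each maximum equals the corresponding $\alpha_\mp(X(\tau,u_k))$ up to $O(d)$. By (11) it is at least $-Cd$, and it can be negative only when $|\Delta u|\ge c$. Together with (10) and (11), this gives, for small $r_0$,

$$a_\pm-\hat a_\pm=\alpha_\pm(X_u(\tau)\Delta u)+O(d|\Delta u|),\qquad a_\pm\ge0,\qquad a_++a_-\ge c.\tag{31}$$

In particular, $a_\pm\to\hat a_\pm$ in $L^1$. Define

$$\mu_\tau(r)=\frac2D\iint_{\tau-r<t'<t<\tau+r}a_-(t')\,a_+(t)\,dt'dt,\qquad s^2=N^2+E(r_0),$$

with $E$ as in (P3). The double integral vanishes for $\hat a_\pm$, so $s\to0$. Also $s>0$, since $N=0$ would give $\Delta x(0)=0$ and $\varphi=\hat p\cdot\dot Y_1=0$, hence $w_k=\hat w$.

### Step 3°. Displacement of the switching time

Choose $\tau'=\tau+\xi\in I_{r_0}$ such that
$$\nu:=\int_{\tau-r_0}^{\tau'}a_-\,dt=\int_{\tau'}^{\tau+r_0}a_+\,dt.$$
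Then $\xi\to0$, and $\nu^2\le\frac D2\mu_\tau(r_0)\le Cs^2$.

For $t>\tau+2|\xi|$, (31) gives
$$\int_{\tau-r_0}^ta_-\,dt'\ge\nu+c(t-\tau')-\nu\ge\tfrac c2\,d(t).$$
Likewise, $\int_{t'}^{\tau+r_0}a_+\,dt\ge\frac c2d(t')$ for $t'<\tau-2|\xi|$. Inserting these bounds into $\mu_\tau(r_0)$, we obtain

$$\int_{2|\xi|<|t-\tau|<r_0}\varphi\,dt\le Cs^2.\tag{32}$$

We claim that $|\xi|\le Cs\Lambda(s)$. Let $\xi>0$; the case $\xi<0$ is symmetric. The argument used for (26), now based on (32), gives $|Y(\tau\pm2\xi)|\le Cs\Lambda(2\xi)$.

Integrate $\alpha_-(\dot Y)=a_--\hat a_-+O(d)$ over $I_{2\xi}$. The integral of $a_--\hat a_-$ over $(\tau-2\xi,\tau')$ is at most $\nu-D\xi$. On $(\tau',\tau+2\xi)$, (9) and (31) give $|a_--\hat a_-|\le C|\Delta u|\le C\sqrt{a_+}$, so the integral there is at most $C\sqrt{\xi\nu}$. Hence
$$D\xi\le C\big(s\Lambda(2\xi)+\sqrt{\xi s}+\xi^2\big).$$
It follows that $\xi\le Cs\Lambda(2\xi)$. Since either $\xi\le s$ or $\Lambda(2\xi)\le\Lambda(s)$, the claim is proved.

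Now (32) gives (P1). It also gives

$$\int_0^1d^2|\Delta u|^2dt\le Cs^2+C(s\Lambda(s))^3\le Cs^2.\tag{33}$$

Hence $\gamma_2(\Delta w)\le Cs^2$, and (P2) holds.

### Step 4°. Verification of (P3)

Fix $r<r_0$. For $t>\tau+r$ and large $k$,
$$\int_{\tau-r_0}^ta_-\,dt'\le D\,d(t)+o(1)\le2D\,d(t),$$
and a symmetric bound holds on the left. Hence $\mu_\tau(r_0)\le\mu_\tau(r)+4\int_{I_{r_0}\setminus I_r}\varphi\,dt$. So $E(r_0)\le2E(r)$, which gives (23).

Since $\dot Y=X_u(\tau)\Delta u+O(d|\Delta u|)$, (24) follows from (33).

To prove (25), write $Y-Y(\tau-r)=A+B$ on $I_r$, with $A(\tau-r)=0$. Here $\dot A$ is the sum of $X_u(\tau)\Delta u$ and the linear combination of $\zeta_+,\zeta_-$ for which $\alpha_\pm(\dot A)=a_\pm-\hat a_\pm$. By (31), $\dot B=O(d|\Delta u|)$, so $\|\dot B\|_{L^2(I_r)}\le Cs$ by (33). Hence (29) and (30) hold, and
$$\int_{I_r}|A||\dot B|\,dt\le C\omega(r)s^2.$$

The path $A$ lies in $Z_\tau+\mathbb R\zeta_+$. By (13), (14) and integration by parts,

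$$\begin{aligned}\int_{I_r}\sigma(A,\dot A)\,dt-\kappa_\tau(A(\tau+r))&=\frac2D\iint_{\tau-r<t'<t<\tau+r}(a_--\hat a_-)(t')\,(a_+-\hat a_+)(t)\,dt'dt\\&=\mu_\tau(r)-2\int_\tau^{\tau+r}d\,a_+\,dt-2\int_{\tau-r}^\tau d\,a_-\,dt\\&=\mu_\tau(r)-2\int_{I_r}\varphi\,dt.\end{aligned}$$

Together with (30), this gives (25). So (P1)–(P3) all hold, contrary to Lemma 3.2. Theorem 2.2 is proved. □

**Remark 4.1** If $T_-\ne T_+$ at some $\tau$, then $\gamma_2$ cannot be replaced by $\gamma_1$ in (15). In that case $L_-+L_+=Z_\tau$, so for $b'_\tau=\zeta_--\zeta_+$ there are $e_\pm\in L_\pm$ with $e_-+b'_\tau+e_+=0$. Lemma 3.1, applied to the zero variation with these edges, gives
$$\Omega(w_j,b')\to\sigma(e_-,b'_\tau)=\alpha_+(e_-)=-D.$$
The limit of (22) is $\Omega(w_j,b')+D$, which is arbitrarily small. Yet the shifted switching alone gives $\gamma_1(\Delta w^s)\ge cs^2$.

**Remark 4.2** Several questions are left open. For data that are neither analytic nor covered by Assumption 2.4, a gap between (S) and (S₀) remains when $L_0\ne\{0\}$. Endpoint constraints have not been considered. Finally, Example 2.2 shows that degeneration of higher order will require further conditions.
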